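\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Lower bounds for random $k$-SAT]{An elementary proof of the Gao--Liu--Xu lower bounds for random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_k(n,rn)$ be a random $k$-CNF formula of clause density $r$. Gao, Liu and Xu bounded its satisfiability threshold from below by $2.83$, $8.09$, $18.91$, $40.81$ and $84.87$ for $k=3,4,5,6$ and $7$. We give a short proof of these five bounds that uses no sharp threshold theorem, no central limit theorem and no Laplace asymptotics. The probabilistic part rests on the inequalities of Markov and Jensen. Descartes' rule of signs reduces the numerical part to a small table of values of explicit functions.
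\end{abstract}

\maketitle

\section{Introduction}

Take $n$ Boolean variables. A random $k$-clause is the disjunction of $k$ literals drawn independently and uniformly from the $2n$ available ones, and $F_k(n,rn)$ is the conjunction of $\lfloor rn\rfloor$ independent random $k$-clauses. For fixed $k$, put
\[
r_k=\sup\bigl\{r:\ \mathbf{Pr}[F_k(n,rn)\text{ is satisfiable}]\to1\text{ as }n\to\infty\bigr\}.
\]

Achlioptas and Peres \cite{AP} showed that $r_k\ge 2^k\ln2-O(k)$ by computing the second moment of a weighted count of solutions. Vorobyev \cite{V} raised their bound for $k=4$ to $8.09$, and Hugel and Boufkhad \cite{HB} found numerically that a related calculation reaches $2.833$ for $k=3$. Gao, Liu and Xu \cite{GLX} obtained the following bounds.

\begin{theorem}\label{main}
We have $r_3\ge2.83$, $r_4\ge8.09$, $r_5\ge18.91$, $r_6\ge40.81$ and $r_7\ge84.87$.
\end{theorem}

These are no longer the best bounds: a recent preprint of Achlioptas and Vorobyev \cite{AV} determines the threshold for every $k\ge3$ by a long computer-assisted argument. Our aim is a simple and complete proof of Theorem \ref{main}.

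The proof in \cite{GLX} truncates the weighted count, quotes a lemma of central limit type for its first moment, and estimates its second moment by Laplace's method. This gives satisfiability with positive probability. Friedgut's sharp threshold theorem \cite{F} then gives probability tending to one (see \cite{G} for an account of a recent, shorter proof of sharpness). Finally, one must locate the global maximum of a function that is itself defined by an infimum. For this step \cite{GLX} reports only the parameter values.

We replace all the probabilistic steps by Lemma \ref{crit}. Its proof adds the clauses one at a time. While the total weight of the solutions is not too small, two random solutions are nearly orthogonal; while they are nearly orthogonal, a new clause hardly changes the total weight. Polynomial losses in the moments are harmless in this argument, and the truncation reduces to taking the minimum of two product weights (three if $k=3$). In Section 3 we choose weights whose second moments are explicit polynomials with a simple sign pattern. It then suffices to evaluate them at two points for each $k$ (three if $k=3$).

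Several ideas are borrowed. Balanced weights, and the use of different weights to bound different overlaps, come from \cite{AP}. The Fourier form of the second moment is standard; see Wei and Ermon \cite{WE}. Adding constraints one at a time, and stopping when the logarithm of the count has moved by $\ln^2n$, is the scheme of Perkins and Xu \cite{PX} for the symmetric perceptron. What we add is its combination with a minimum of weights for $k$-SAT, the weights \eqref{wt}, and the finite verification.

\section{The Second Moment Method, Clause by Clause}

For an assignment $\sigma\in\{-1,1\}^n$ and a clause $c$, let $v(\sigma,c)\in\{-1,1\}^k$ list the truth values of the literals of $c$, with $1$ for true. A \emph{weight} is a function $g:\{-1,1\}^k\to[0,\infty)$ that vanishes at $(-1,\dots,-1)$ and nowhere else. We write $g(\sigma,c)=g(v(\sigma,c))$. Expectations of functions of $v$ are taken over uniform $v$, and the point $(-1,\dots,-1)$ contributes zero to expressions involving ratios of weights.

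The \emph{overlap} of $\sigma$ and $\tau$ is $\rho=\frac1n\sum_x\sigma_x\tau_x$. For a random clause $c$, the $k$ pairs $(v_i(\sigma,c),v_i(\tau,c))$ are independent, and each consists of two uniform signs whose product has mean $\rho$. Hence, if $g(v)=\sum_{S}\hat g(S)\prod_{i\in S}v_i$, then
\begin{equation}\label{fourier}
\E[g(\sigma,c)g(\tau,c)]=f_g(\rho):=\sum_{S\subseteq\{1,\dots,k\}}\hat g(S)^2\rho^{|S|}.
\end{equation}
In particular $0\le f_g(\rho)\le f_g(|\rho|)$. For $|\rho|\le1$ let
\[
I(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}.
\]
Two independent uniform assignments have any given overlap $\rho=2p-1$ with probability at most $e^{-nI(\rho)}$, because $\binom n{pn}p^{pn}(1-p)^{(1-p)n}\le1$.

\begin{lemma}\label{crit}
Fix $k\ge3$, $R>0$ and weights $w=g_0,g_1,\dots,g_s$. Suppose that
\begin{itemize}
\item[(a)] $\E[w]=1$, and $\hat w(S)=0$ whenever $|S|=1$;
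\item[(b)] $\E[w\ln(g_i/w)]>0$ for $1\le i\le s$;
\item[(c)] $\min_{0\le i\le s}f_{g_i}(\rho)\le e^{I(\rho)/R}$ for all $\rho\in[0,1]$.
\end{itemize}
Then $r_k\ge R$.
\end{lemma}

\begin{proof}
Fix $0<r<R$ and put $\eta=1-r/R$. Let $c_1,\dots,c_m$ be the clauses, where $m=\lfloor rn\rfloor$ and $n$ is large. Let $\Omega_j$ be the set of assignments satisfying the first $j$ clauses, and put
\[
W_j(\sigma)=\prod_{l\le j}w(\sigma,c_l),\qquad
M_j(\sigma)=\min_{0\le i\le s}\ \prod_{l\le j}g_i(\sigma,c_l).
\]
Both are positive exactly on $\Omega_j$, and $M_j\le W_j$. By (a) and (b), for $i\ge1$ the function $\theta\mapsto\E[w(w/g_i)^\theta]$ has value $1$ and negative derivative at $0$. So we can fix $\theta>0$ with $\E[w(w/g_i)^\theta]\le1$ for all $i\ge0$.

\smallskip\noindent{\bf The moments.} Define
\begin{gather*}
Z_j=2^{-n}\sum_{\sigma\in\Omega_j}W_j(\sigma),\qquad
A_j=2^{-n}\sum_{\sigma\in\Omega_j}W_j(\sigma)\Bigl(\frac{W_j(\sigma)}{M_j(\sigma)}\Bigr)^{\theta},\\
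B_j=4^{-n}\sum_{\sigma,\tau\in\Omega_j}M_j(\sigma)M_j(\tau)e^{\eta nI(\rho)}.
\end{gather*}
Bounding the maximum over $i$ in $(W_j/M_j)^\theta$ by a sum gives $\E[A_j]\le s+1$. By \eqref{fourier} and (c), for $j\le m$,
\[
\E[M_j(\sigma)M_j(\tau)]\le\min_i f_{g_i}(\rho)^j\le e^{(1-\eta)nI(\rho)}.
\]
There are $n+1$ possible overlaps, so $\E[B_j]\le n+1$. By Markov's inequality,
\begin{equation}\label{markov}
\mathbf{Pr}[A_j+B_j>n^3\text{ for some }j\le m]=O(1/n).
\end{equation}

We follow the quantity
\[
V_j=\min\{4\ln n-\ln Z_j,\ \ln^2n\},
\]
where $\ln0=-\infty$. It starts at $V_0=4\ln n$. Let $T$ be the first $j$ for which $V_j=\ln^2n$, or $A_j+B_j>n^3$, or $j=m$. For $j<T$ we have $Z_j\le A_j\le n^3$, and hence $Z_{j+1}\le n^3\max w\le n^4$. Thus $V_j\ge0$ for all $j\le T$.

\smallskip\noindent{\bf The overlap is small.} Condition on $c_1,\dots,c_j$ and suppose $j<T$, so that $Z_j>0$. Let $\av{\cdot}$ be the average over independent $\sigma,\tau\in\Omega_j$, each drawn with probability proportional to $W_j$. Jensen's inequality, applied twice, gives
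\begin{align*}
\theta\av{\ln(W_j/M_j)}&\le\ln(A_j/Z_j)\le V_j,\\
\eta n\av{I(\rho)}-2\av{\ln(W_j/M_j)}&\le\ln(B_j/Z_j^2)\le2V_j.
\end{align*}
Since $I(\rho)\ge\rho^2/2$, it follows that
\begin{equation}\label{overlap}
\av{\rho^2}\le KV_j/n,\qquad K=4(1+1/\theta)/\eta.
\end{equation}

\smallskip\noindent{\bf The next clause costs little.} Keep the conditioning, and let
\[
Y=Z_{j+1}/Z_j=\av{w(\sigma,c_{j+1})}.
\]
By (a) and \eqref{fourier},
\[
\E[Y]=1,\qquad \E[(1-Y)^2]=\av{f_w(\rho)-1}\le f_w(1)\av{\rho^2}.
\]
Call a literal \emph{unlikely} if $\sigma$ makes it true with probability less than $1/4$. Its variable $x$ then has $\av{\sigma_x}^2>1/4$. As $\sum_x\av{\sigma_x}^2=n\av\rho$, the fraction of unlikely literals is at most $2\av\rho$. If some literal of $c_{j+1}$ is not unlikely, then $Y\ge y$, where $y$ is a quarter of the least positive value of $w$. Note that $y<1$, since $\E[w]=1$. As $k\ge3$,
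\[
\mathbf{Pr}[Y<y]\le(2\av\rho)^3\le8\av{\rho^2}^{3/2}.
\]
The increment $V_{j+1}-V_j$ is at most $\ln^2n$. If $Y>0$, it is also at most $-\ln Y\le 1/Y-1=(1-Y)+(1-Y)^2/Y$. Therefore
\[
V_{j+1}-V_j\le(1-Y)+(1-Y)^2/y+\mathbf 1_{Y<y}\ln^2n .
\]
Take expectations, and use \eqref{overlap} and $V_j\le\ln^2n$. On the event $j<T$ we get
\[
\E[V_{j+1}-V_j\mid c_1,\dots,c_j]\le\Bigl(\frac{Kf_w(1)}y+\frac{8K^{3/2}\ln^3n}{\sqrt n}\Bigr)\frac{V_j}n\le\frac{K'V_j}n,
\]
where $K'$ does not depend on $n$ or $j$.

It follows that $\E[V_T]\le(1+K'/n)^mV_0=O(\ln n)$, and so $\mathbf{Pr}[V_T=\ln^2n]=O(1/\ln n)$. Together with \eqref{markov}, this shows that with probability tending to one $T=m$ and $V_m<\ln^2n$. In that case $Z_m>0$, and the formula is satisfiable.
\end{proof}

\section{Application of the Method}

\noindent{\bf The Weights.} Let $N(x)=(1+x)^k-1-kx$, fix $z\ge1$, and let $d$ be the number of coordinates of $v$ equal to $1$. Put
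\[
w(v)=1-\frac1{N(z)}\sum_{|S|\ge2}\ \prod_{i\in S}(-zv_i)
=\frac{(1+z)^k-2zd-(1-z)^d(1+z)^{k-d}}{N(z)}.
\]
The last numerator vanishes for $d=0$. For $d\ge1$ it is at least $2(1+z)^{k-1}-2kz>0$. So $w$ is a weight, and the first expression shows that it satisfies (a).

For $0\le t<1$ we mix $w$ with the weight $2d/k=1+\frac1k\sum_iv_i$:
\begin{equation}\label{wt}
w_t=(1-t)w+t\,\frac{2d}k,\qquad
f_{w_t}(\rho)=1+\frac{t^2\rho}k+(1-t)^2\frac{N(z^2\rho)}{N(z)^2}.
\end{equation}
The weight $\sqrt{C_t}\,w_t$ satisfies (b) as soon as $C_t>e^{2D_t}$, where, regarding weights as functions of $d$,
\[
D_t=2^{-k}\sum_{d=1}^k\binom kd\,w(d)\ln\frac{w(d)}{w_t(d)}.
\]
For $g_1,\dots,g_s$ we take the weights $\sqrt{C_t}\,w_t$ with the parameters below. Thus $s=2$ for $k=3$, and $s=1$ otherwise. The last row is rounded, and it confirms (b). The other rows are exact.

\begin{center}
\begin{tabular}{c|cc|c|c|c|c}
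$k$&\multicolumn{2}{c|}{3}&4&5&6&7\\ \hline
$R$&\multicolumn{2}{c|}{2.83}&8.09&18.91&40.81&84.87\\
$z$&\multicolumn{2}{c|}{1.75}&1.26&1.1&1.04&1.02\\
$t$&0.06&0.079&0.089&0.066&0.043&0.026\\
$10^6(C_t-1)$&2030&3481&2565.5&1010&335.8&101.43\\
$10^6(e^{2D_t}-1)$&2020.9&3480.0&2565.4&1009.9&335.7&101.427
\end{tabular}
\end{center}

Set $C_0=1$ and
\[
H_t(\rho)=e^{I(\rho)/R}-C_tf_{w_t}(\rho).
\]
To prove (c), we must cover $[0,1]$ by intervals on each of which one of the functions $H_t$, with $t=0$ or $t$ as in the table, is nonnegative.

\medskip\noindent{\bf Reduction to Finitely Many Values.} We use Descartes' rule of signs in the following form \cite[Part V, Chapter 1]{PS}. A nonzero real power series converging on $(-1,1)$ has at most as many zeros in $(0,1)$, counted with multiplicity, as there are sign changes in its sequence of nonzero coefficients.

\begin{lemma}\label{shape}
Let $H$ be continuous on $[0,1]$ and equal to $\sum_jh_j\rho^j$ on $[0,1)$. Suppose that $h_3<0$ and that $h_3,h_4,\dots$ has one sign change. Let $0<a<\xi<1$.
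\begin{itemize}
\item[(i)] If $h_0=h_1=0$ and $H(a)>0>H(\xi)$, then $H\ge0$ on $[0,a]$.
\item[(ii)] If $h_0<0$, $H(a)>0>H(\xi)$, and $H(a')>0$ with $0<a'<a$, then $H\ge0$ on $[a',a]$.
\item[(iii)] If $h_0<0$ and the tangent line $L$ to $H$ at $\xi$ satisfies $H(a)>L(a)>L(1)>0$, then $H\ge0$ on $[a,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivative of $Q=H/\rho^2$ is negative at $0$ and has at most one zero in $(0,1)$. So $Q$ first decreases and then possibly increases. Since $Q(a)>Q(\xi)$, it decreases on $[0,a]$, and there $Q\ge Q(a)>0$.

(ii) As $h_0$ and $h_3$ are both negative, the coefficients of $H$ have at most three sign changes. A negative value in $(a',a)$ would give four zeros in $(0,\xi)$.

(iii) The line $L$ is decreasing and positive on $[0,1]$. So $H-L$ has a negative constant term and, as in (ii), at most three zeros in $(0,1)$. One lies in $(0,a)$, and $\xi$ accounts for the other two. Hence $H-L$ does not change sign on $[a,1]$, and there $H\ge L>0$.
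\end{proof}

Each of our functions $H_t$ meets the assumption on $h_3,h_4,\dots$. Indeed, $e^{I/R}$ is an even series with positive coefficients of every even order, and $f_{w_t}$ has degree $k$. So $h_j\ge0$ for $j>k$, and $h_j<0$ for odd $j$ with $3\le j\le k$. It remains to see that $h_j<0$ for even $j$ with $3<j<k$, that is, for $(k,j)=(5,4),(6,4),(7,4),(7,6)$. The coefficients of $\rho^4$ and $\rho^6$ in $e^{I/R}$ are
\[
\frac1{12R}+\frac1{8R^2}\qquad\text{and}\qquad\frac1{30R}+\frac1{24R^2}+\frac1{48R^3}.
\]
In the four cases these are below $0.005$, $0.003$, $0.002$ and $0.0004$. The corresponding coefficients $(1-t)^2\binom kjz^{2j}/N(z)^2$ of $f_{w_t}$ exceed $0.007$, $0.004$, $0.002$ and $0.0005$.

\begin{proof}[Proof of Theorem \ref{main}]
In the next table, $t$ is the positive value chosen above, with $t=0.079$ for $k=3$, and $L(\rho)=H_t(\xi)+(\rho-\xi)H_t'(\xi)$. The entries come from substitution in \eqref{wt}, using $I'(\rho)=\frac12\ln\frac{1+\rho}{1-\rho}$; a ten-digit calculator suffices. The points $a$ and $\xi$ are exact. All function values in this proof are in units of $10^{-6}$, and are correct to within one unit of the last digit shown.

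\begin{center}
\begin{tabular}{c|ccccc}
$k$&3&4&5&6&7\\ \hline
$a$&0.51&0.59&0.75&0.85&0.9\\
$\xi$&0.62&0.80837&0.915&0.9614&0.9823\\ \hline
$H_t(\xi)$&41&0.7&7.3&1.1&0.21\\
$H_t'(\xi)$&$-45$&$-0.9$&$-66$&$-9.9$&$-7.4$\\ \hline
$H_t(a)$&59&209&608&438&276\\
$L(a)$&46&0.9&18&2.2&0.82\\
$L(1)$&24&0.5&1.7&0.8&0.08\\ \hline
$H_0(a)$&&51&153&168&174\\
$H_0(\xi)$&$-7603$&$-4625$&$-1947$&$-659$&$-203$
\end{tabular}
\end{center}

In every column, Lemma \ref{shape}(iii) gives $H_t\ge0$ on $[a,1]$. For $k\ge4$, Lemma \ref{shape}(i) gives $H_0\ge0$ on $[0,a]$. For $k=3$ we use four more values:
\begin{gather*}
H_0(0.35)\approx247,\\
H_{0.06}(0.35)\approx330,\qquad H_{0.06}(0.51)\approx163,\qquad H_{0.06}(0.62)\approx-813.
\end{gather*}
Parts (i) and (ii) then give $H_0\ge0$ on $[0,0.35]$ and $H_{0.06}\ge0$ on $[0.35,0.51]$.

Thus (c) holds in all five cases, and Lemma \ref{crit} gives $r_k\ge R$.
\end{proof}

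\end{document}
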